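# The Generalization Bound for Loss Decomposition and Centroid Estimation: A Counterexample, a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper examines the generalization bound that Gong *et al.* state for Kernelized Loss Decomposition and Centroid Estimation (KLDCE), a method of Positive and Unlabeled learning (PU learning). We first show that the bound is false as stated: on a two-point distribution, it fails with probability tending to one. We then prove a corrected bound for the same algorithm, with the announced order $\mathcal O(1/\sqrt k+1/\sqrt{n-k})$ for $k$ positive and $n-k$ unlabeled examples. Under the centroid condition used in the original proof, its complexity term is no larger than the original one. The empirical risk and the confidence term are changed, and the new confidence term has the best possible coefficient for the new empirical risk. The proof uses one supermartingale, and the only result it quotes is Hoeffding's lemma.

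**Index Terms**—PU Learning, Generalization Bound, Counterexample, Margin, Supermartingale.

## 1 Introduction

A supervised binary classifier is trained on labeled examples of both classes. In PU learning, labels are available only for some positive examples, and the remaining data are a mixture of the two classes. The training error therefore cannot be counted directly, and a generalization bound must compare the true risk with an observable substitute.

Gong *et al.* [1], extending [2], view the unlabeled examples as noisy negatives and compensate for the noise through a centroid. Their main theoretical result, [1, Theorem 4], bounds the true risk of the KLDCE classifier by an empirical margin risk, two complexity terms and a confidence term.

Our aim is a simple proof of this guarantee. Since the printed statement is false, **we do not prove it as printed**. We refute it and prove a corrected version. The contributions are as follows:

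1) Theorem 1 gives a counterexample to [1, Theorem 4].
2) Theorem 2 gives a corrected bound for the unchanged algorithm, valid for every distribution, margin and confidence level.
3) Lemma 2 obtains the required uniform deviation bound from one supermartingale, in place of the usual separate concentration, symmetrization and contraction arguments.
4) Theorem 3 shows that the original confidence term remains too small after the empirical risk has been corrected.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 contains the counterexample. Section 5 derives the corrected empirical risk, Section 6 proves the corrected bound, and Section 7 concludes.

## 2 Related Work

PU data are usually modeled in one of two ways. In the censoring setting [3], one sample is drawn and some of its positive labels are revealed. In the case-control setting [4], the positive and unlabeled samples are drawn separately.

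For the case-control setting, du Plessis *et al.* [5] express the risk through the positive and unlabeled distributions. Niu *et al.* [6] prove a uniform deviation bound for the resulting estimator by Rademacher analysis. Theirs is the closest earlier result to Theorem 2, and it has the same order.

For the censoring setting, which [1] adopts, the risk decomposition has different weights [7], [8]. Mielniczuk and Wawrzeńczyk [8] analyze the bias caused by confusing the two settings. Section 5 specializes this known decomposition to the zero-one loss.

Margin bounds through Rademacher complexity are due to Koltchinskii and Panchenko [9] and Bartlett and Mendelson [10]. The simplest earlier proof known to us is the textbook one [11], [12]. It applies McDiarmid's inequality, symmetrizes with a second sample, applies the contraction principle [13], and computes the Rademacher complexity of a ball. The recent sharp bound of Hanneke and Kontorovich [14] concerns the realizable hard-margin SVM and does not cover KLDCE.

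Our proof merges the textbook steps, and its ingredients are known. The two-point comparison in Eq. (11) comes from the proof of contraction by Meir and Zhang [15]; see also Maurer [16]. Bounding a supremum through the conjugate of a regularizer also appears in [15]. Replacing unseen examples by randomly signed terms is the "random playout" idea of online learning [17]. The final exponential estimate is that of Hoeffding [18] and Azuma [19].

## 3 Problem Description

Let $(X,Y)$ take values in $\mathcal X\times\{-1,1\}$. Let $p=P(Y=1)\in(0,1)$, and let $P_+$ and $P_-$ be the class-conditional laws of $X$. We draw $n$ independent examples. Each positive label is hidden independently with probability $\eta\in[0,1)$, and all negative labels are hidden. The labeled examples are $x_1,\dots,x_k$, and the other $m=n-k$ are unlabeled. As in [1], the bounds concern the case $k,m\ge1$.

Let $\phi$ be a measurable map from $\mathcal X$ to a separable real Hilbert space $\mathcal H$, with $\|\phi(x)\|\le B$ for some $B>0$. As in [1, Theorem 4], the classifier has no intercept. Its score and risk are

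$$f_w(x)=\langle w,\phi(x)\rangle,\qquad \mathcal R(w)=P\big(Yf_w(X)\le0\big).$$

Put $\psi(z)=[1-z]_++[1+z]_+$. This function is even and convex, and it equals $2$ on $[-1,1]$. For $\lambda>0$, the KLDCE objective [1, Eqs. (16) and (49)] is

$$J(w,\mu)=\frac1n\sum_{i\le k}[1-f_w(x_i)]_++\frac1{2n}\sum_{i>k}\psi(f_w(x_i))-C\langle w,\mu\rangle+\lambda\|w\|^2. \tag{1}$$

The centroid $\mu$ ranges over an ellipsoid centered at a median-of-means version of the empirical centroid $-\frac1m\sum_{i>k}\phi(x_i)$. The algorithm returns a centroid $\hat\mu$ and the minimizer $\hat w$ of $J(\cdot,\hat\mu)$.

Two expressions are given in [1] for the coefficient $C$, which is called $C^*$ there:

$$\frac{m}{2n(1-2p\eta)}\qquad\text{and}\qquad\frac{m(1-\eta)}{n(1-\eta)-2k\eta}. \tag{2}$$

After the substitution $p=k/(n(1-\eta))$ made in [1], they differ by a factor of two. Our results cover both. We take $C\ge0$, as the proof in [1] implicitly does. A negative $C$ can be replaced by $|C|$ after changing the sign of $\mu$.

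For a margin $\rho>0$, the empirical risk of [1, Eq. (32)] is

$$\hat{\mathcal R}^\rho(w)=\frac{2p}k\sum_{i\le k}\mathbb 1_{f_w(x_i)\le\rho}+\frac1{2m}\sum_{i>k}\big(\mathbb 1_{f_w(x_i)\ge-\rho}+\mathbb 1_{f_w(x_i)\le\rho}\big)-C\langle w,\hat\mu\rangle-p. \tag{3}$$

Let $W$ be the positive root of $\lambda W^2=CBW+1$, and put

$$K=\frac{2BW}{\rho}=\frac{CB^2+B\sqrt{C^2B^2+4\lambda}}{\rho\lambda}.$$

Then [1, Theorem 4] asserts that, with probability at least $1-\delta$,

$$\mathcal R(\hat w)-\hat{\mathcal R}^\rho(\hat w)\le\frac K{\sqrt k}+\frac K{\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{4}$$

The linear kernel is expressly included in this assertion.

## 4 Analysis of the Original Bound

The second term of Eq. (3) equals $1/2$ whenever all unlabeled scores lie outside $[-\rho,\rho]$, whatever their signs. For a perfect classifier, Eq. (3) can therefore stay below a negative constant. To show that KLDCE returns such a classifier, we take

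$$\mathcal X=[-1,1],\quad\phi(x)=x,\quad B=1,\quad p=\tfrac9{10},\quad\eta=\tfrac1{18},\quad\lambda=\tfrac14,\quad\rho=\tfrac18. \tag{5}$$

As $n\to\infty$, we have $k/n\to17/20$ in probability, and the two values in Eq. (2) tend to $1/12$ and $1/6$.

**Theorem 1.** *Under Eq. (5), let $X=Y$. Suppose either that $\hat\mu$ is any centroid with $\hat\mu\ge-1$, or that $(\hat w,\hat\mu)$ jointly minimizes $J$ under the ellipsoid constraint, with a fixed number of median-of-means groups. Then, with probability tending to one,*

$$\mathcal R(\hat w)-\hat{\mathcal R}^\rho(\hat w)\ge\tfrac15 .$$

*Consequently, for every fixed $\delta\in(0,1)$, Eq. (4) fails with probability tending to one.*

*Proof.* With probability tending to one, $4/5\le k/n<1$ and $0<C\le1/5$. We work on this event. Since $\psi$ is even,

$$J(w,\mu)=\frac kn[1-w]_++\frac m{2n}\psi(w)-C\mu w+\frac{w^2}4 .$$

Suppose that $\hat\mu\ge-1$. On $(-1,1)$, the derivative of $J(\cdot,\hat\mu)$ is at most $-\frac45+\frac15+\frac12<0$. Convexity gives $\hat w\ge1$, so $\mathcal R(\hat w)=0$. If $\hat\mu<0$, then $J(\cdot,\hat\mu)$ increases on $[1,\infty)$, so $\hat w=1$. Hence $-C\hat\mu\hat w\le1/5$ for either sign of $\hat\mu$, and

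$$\hat{\mathcal R}^\rho(\hat w)\le0+\tfrac12+\tfrac15-\tfrac9{10}=-\tfrac15 .$$

Now consider a joint minimizer. The ellipsoid is an interval whose center tends in probability to $\mathbb E[-X\mid\text{unlabeled}]=1/3$. When the center is positive, feasibility of some $\mu<0$ implies feasibility of $-\mu$. For such $\mu$, we have $J(|w|,-\mu)<J(w,\mu)$ if $w\ne0$, and $J(1,-\mu)<J(0,-\mu)=J(0,\mu)$. Thus every joint minimizer has $\hat\mu\ge0$, and the first case applies.

Finally, $K$ is bounded on our event, so the right-hand side of Eq. (4) tends to zero in probability. □

**Remark 1:** The example persists if the centroid term is deleted from Eq. (3), or if $p$ is replaced by its consistent estimate $k/(n(1-\eta))$. The proof in [1] breaks at its Eq. (46). That step treats its Eq. (41) as an empirical average whose expectation is its Eq. (40), which is not the case.

**Remark 2:** Requiring a large margin does not rescue Eq. (4). Take the linear kernel with $p=1/2$, $\eta=0$ and $\lambda=1/300$. Place the positives at $1/8$ and the negatives at $-1$, and use the exact centroid $\hat\mu=1$. Since $C\ge m/(2n)$, the derivative of $J(\cdot,1)$ on $(1,8)$ is at most $-k/(8n)+16/300$, which has a negative limit. So, with probability tending to one, $\hat w\ge8$. Then $\hat{\mathcal R}^\rho(\hat w)\le3/2-4m/n$ for every $\rho>0$, and this upper bound tends to $-1/2$.

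## 5 Risk Decomposition

We now replace Eq. (3) by an empirical risk that matches the sampling model. Set

$$r=p\eta,\qquad a=p+r,\qquad b=1-p+r,\qquad\sigma^2=\frac{a^2}k+\frac{b^2}m .$$

Given which examples are labeled, the examples are independent. The labeled ones have law $P_+$, and the unlabeled ones have the law $Q$ defined by $bQ=rP_++(1-p)P_-$. Therefore

$$\begin{aligned}\mathcal R(w)&=pP_+(f_w\le0)+bQ(f_w\ge0)-rP_+(f_w\ge0)\\&\le aP_+(f_w\le0)+bQ(f_w\ge0)-r,\end{aligned} \tag{6}$$

with equality when $P_+(f_w=0)=0$. The corresponding empirical margin risk is

$$\widetilde{\mathcal R}^\rho(w)=\frac ak\sum_{i\le k}\mathbb 1_{f_w(x_i)\le\rho}+\frac bm\sum_{i>k}\mathbb 1_{f_w(x_i)\ge-\rho}-r. \tag{7}$$

**Remark 3:** The case-control setting is obtained by taking $r=p$. Then $a=2p$ and $b=1$, which are the weights in [1, Eq. (31)]. In both settings $a\le2$ and $b\le1$, and Theorem 2 holds with the same proof.

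## 6 Theoretical Analyses

### 6.1 The Corrected Bound

In the next theorem, $C\ge0$ may be any number that depends on the data only through $k$ and $n$. The centroid may depend on the data in any way.

**Theorem 2.** *Let $\hat w$ minimize $J(\cdot,\hat\mu)$, where $\|\hat\mu\|\le B$. Fix $\rho>0$ and $\delta\in(0,1)$. Conditionally on any $k\in\{1,\dots,n-1\}$, with probability at least $1-\delta$,*

$$\mathcal R(\hat w)-\widetilde{\mathcal R}^\rho(\hat w)\le K\sqrt{\frac1k+\frac1m}+\sigma\sqrt{\frac{\ln(1/\delta)}2}. \tag{8}$$

*Without any assumption on $\hat\mu$, the same holds with $K$ multiplied by $(1+\kappa^2)/2$, where $\kappa=\max\{1,\|\hat\mu\|/B\}$.*

The first term of Eq. (8) is at most $K/\sqrt k+K/\sqrt m$, and $\sigma\le2/\sqrt k+1/\sqrt m$. So the complexity terms and the rate announced in [1] are retained.

The condition $\|\hat\mu\|\le B$ is the one on which [1, Eqs. (53)–(54)] rely. It holds for the empirical centroid, for any of its group means, and for any centroid of the form $\phi(x)$. The ellipsoid constraint alone does not imply it, which is why the theorem also treats arbitrary centroids.

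We prepare the proof with three lemmas. Only the first is quoted.

**Lemma 1.** *(Hoeffding's lemma, [18]) If a random variable $\xi$ takes values in an interval of length $c$, then $\mathbb Ee^{t\xi}\le\exp(t\,\mathbb E\xi+t^2c^2/8)$ for all real $t$.*

**Lemma 2.** *(Uniform deviation) Let $Z_1,\dots,Z_n$ be independent random vectors in $\mathcal H$ with $\|Z_i\|\le B$, and let $g:\mathbb R\to[0,1]$ be $1/\rho$-Lipschitz. Given $c_i>0$, put $h_i(w)=c_i\,g(\langle w,Z_i\rangle)$, $\bar h_i(w)=\mathbb Eh_i(w)$ and $\sigma^2=\sum_ic_i^2$. For any $\tau>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $w\in\mathcal H$ satisfies*

$$\sum_{i=1}^n\big(\bar h_i(w)-h_i(w)\big)\le\tau\|w\|^2+\frac{B^2\sigma^2}{\rho^2\tau}+\sigma\sqrt{\frac{\ln(1/\delta)}2}. \tag{9}$$

*Proof.* Put $v_i=2c_iZ_i/\rho$, and let $\epsilon_1,\dots,\epsilon_n$ be independent fair signs, independent of the $Z_i$. For $0\le j\le n$, define

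$$M_j=\mathbb E\Big[\sup_w\Big\{\sum_{i\le j}(\bar h_i-h_i)(w)+\sum_{i>j}\epsilon_i\langle w,v_i\rangle-\tau\|w\|^2\Big\}\,\Big|\,Z_1,\dots,Z_j\Big]. \tag{10}$$

The suprema are bounded. They are measurable because the functions are continuous in $w$ and $\mathcal H$ is separable. Completing the square gives

$$M_0=\frac{\mathbb E\|\sum_i\epsilon_iv_i\|^2}{4\tau}=\frac{\sum_i\mathbb E\|v_i\|^2}{4\tau}\le\frac{B^2\sigma^2}{\rho^2\tau}.$$

It therefore suffices to bound $M_n-M_0$ by the last term of Eq. (9).

Fix $j\ge1$, and let $A(w)$ be the expression in braces in Eq. (10) with its $j$th summand removed. It does not involve $(Z_j,\epsilon_j)$. Writing $\mathbb E_j$ for expectation over this pair alone, we have

$$\begin{aligned}2\,\mathbb E_j\sup_w(A+\bar h_j-h_j)&\le\sup_w(A+2\bar h_j)+\mathbb E_j\sup_w(A-2h_j)\\&\le\mathbb E_j\sup_{w,w'}\big\{A(w)+A(w')+2h_j(w)-2h_j(w')\big\}\\&\le\mathbb E_j\sup_{w,w'}\big\{A(w)+A(w')+|\langle w-w',v_j\rangle|\big\}\\&=2\,\mathbb E_j\sup_w\big\{A(w)+\epsilon_j\langle w,v_j\rangle\big\}.\end{aligned} \tag{11}$$

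The first line splits a supremum, the second uses $\sup\mathbb E\le\mathbb E\sup$, and the third is the Lipschitz condition. For the last line, the symmetry between $w$ and $w'$ removes the absolute value, and the supremum separates into the two cases $\epsilon_j=\pm1$.

Averaging Eq. (11) over the variables with index above $j$ gives $\mathbb E[M_j\mid Z_1,\dots,Z_{j-1}]\le M_{j-1}$. Moreover, $Z_j$ enters $M_j$ only through $h_j$, and $0\le h_j\le c_j$. So, given $Z_1,\dots,Z_{j-1}$, the increment $M_j-M_{j-1}$ has nonpositive mean and lies in an interval of length $c_j$.

Applying Lemma 1 conditionally to each increment yields $\mathbb Ee^{t(M_n-M_0)}\le e^{t^2\sigma^2/8}$ for $t>0$. Markov's inequality with $t=4u/\sigma^2$ gives $P(M_n-M_0>u)\le e^{-2u^2/\sigma^2}$. Take $u=\sigma\sqrt{\ln(1/\delta)/2}$. □

**Lemma 3.** *(Norm of the classifier) With $s=\sqrt{n/(k+4m)}$, we have $\|\hat w\|\le\kappa sW$.*

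*Proof.* For $0<t<1$, we have $[1-tz]_+\le[1-z]_++(1-t)$ and $\psi(tz)\le\psi(z)$. Hence

$$0\le\frac{J(t\hat w,\hat\mu)-J(\hat w,\hat\mu)}{1-t}\le\frac kn+C\kappa B\|\hat w\|-(1+t)\lambda\|\hat w\|^2 .$$

Letting $t\to1$ and using $\kappa\ge1$, we see that $u=\|\hat w\|/\kappa$ satisfies $2\lambda u^2\le CBu+k/n$.

On the other hand, $2s\ge1$, and $2s^2\ge k/n$ because $2(k+m)^2\ge k(k+4m)$. Thus

$$2\lambda(sW)^2=2s^2(CBW+1)\ge CB(sW)+k/n .$$

The positive root of $2\lambda z^2=CBz+k/n$ is therefore at least $u$ and at most $sW$. □

*Proof of Theorem 2.* Condition on which examples are labeled. In Lemma 2, take

$$(Z_i,c_i)=\begin{cases}(\phi(x_i),\,a/k),&i\le k,\\(-\phi(x_i),\,b/m),&i>k,\end{cases}\qquad g(z)=\min\{1,[1-z/\rho]_+\},\qquad\tau=\frac{B\sigma}{\rho sW}.$$

Since $\mathbb 1_{z\le0}\le g(z)\le\mathbb 1_{z\le\rho}$, Eqs. (6) and (7) show that $\mathcal R(w)-\widetilde{\mathcal R}^\rho(w)$ is at most the left-hand side of Eq. (9), for every $w$. By Lemma 3,

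$$\tau\|\hat w\|^2+\frac{B^2\sigma^2}{\rho^2\tau}\le\frac{1+\kappa^2}2\,K\sigma s .$$

Finally, $a\le2$ and $b\le1$ give

$$\sigma^2s^2\le\Big(\frac4k+\frac1m\Big)\frac n{k+4m}=\frac1k+\frac1m.\qquad\square$$

**Remark 4:** The shorter argument loses nothing in the constants. For fully labeled data, take $Z_i=y_i\phi(x_i)$, $c_i=1/n$ and $\tau=B/(\rho\Lambda\sqrt n)$. On the ball $\|w\|\le\Lambda$, Lemma 2 then gives the deviation $2B\Lambda/(\rho\sqrt n)+\sqrt{\ln(1/\delta)/(2n)}$, which is exactly the textbook margin bound [11].

### 6.2 The Necessity of the New Confidence Term

Theorem 1 explains why the empirical risk was changed. We now show that Eq. (4) would still be false if only that change were made.

**Theorem 3.** *Under Eq. (5), let $X$ be independent of $Y$ and uniform on $\{1,-\frac12\}$, and let $\hat\mu$ be the empirical centroid. For any $L\ge0$ and $\theta\in(0,1)$, there is a $\delta\in(0,1)$ such that*

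$$\lim_{n\to\infty}P\Big(\mathcal R(\hat w)-\widetilde{\mathcal R}^\rho(\hat w)>L\sigma+\theta\sigma\sqrt{\tfrac{\ln(1/\delta)}2}\Big)>\delta. \tag{12}$$

*In particular, Eq. (4) is false with $\widetilde{\mathcal R}^\rho$ in place of $\hat{\mathcal R}^\rho$.*

*Proof.* For $|w|\le1$,

$$J(w,\hat\mu)=1-\Big(\frac1n\sum_{i\le k}x_i+C\hat\mu\Big)w+\frac{w^2}4 .$$

Since $\mathbb EX=1/4$, the stationary point of this quadratic tends in probability to $\frac12(\frac{17}{20}-\lim C)$, which is $23/60$ or $41/120$. By convexity, $\frac14<\hat w<1$ with probability tending to one.

On this event, $f_{\hat w}(1)>\rho$ and $f_{\hat w}(-\frac12)<-\rho$. Also $\mathcal R(\hat w)=\frac12=\frac{a+b}2-r$. Hence

$$2\big(\mathcal R(\hat w)-\widetilde{\mathcal R}^\rho(\hat w)\big)=\frac ak\sum_{i\le k}\operatorname{sgn}x_i-\frac bm\sum_{i>k}\operatorname{sgn}x_i .$$

Given $k$, the right-hand side is a weighted sum of independent fair signs with variance $\sigma^2$. Since $k,m\to\infty$ in probability, the central limit theorem shows that its ratio to $\sigma$ converges in law to a standard normal variable $N$. The limit in Eq. (12) is thus

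$$P\big(N>2L+\theta\sqrt{2\ln(1/\delta)}\big)=\delta^{\theta^2+o(1)}\qquad(\delta\to0),$$

which exceeds $\delta$ for small $\delta$.

For the last assertion, note that $1/\sqrt k\le\sigma/a$, that $1/\sqrt m\le\sigma/b$, and that $K$ converges in probability to a constant. The Cauchy–Schwarz inequality gives $\sigma\sqrt n\ge a+b=11/10$. So, with probability tending to one, the right-hand side of Eq. (4) is at most the threshold in Eq. (12), with $\theta=10/11$ and some $L$ independent of $\delta$. □

## 7 Conclusion

The generalization bound stated for KLDCE in [1] is false, because its empirical risk can remain a constant below the true risk. With the empirical risk of Eq. (7) and a centroid of norm at most $B$, the same algorithm satisfies a bound with the announced complexity terms and rate. The confidence term must then be enlarged, and Theorem 3 shows that our coefficient is optimal for this empirical risk. The proof consists of a norm estimate and one supermartingale.
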